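\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{conditions}[theorem]{Conditions}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SET}{\mathcal{S}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{Control of Saddle Node Bifurcations with Finite Foresight:\\ A Sharp Inverse Square Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cheapest control that keeps a forced saddle node from tipping depends on the entire future of the forcing. We determine what can be achieved if the forcing is known only a time $T$ ahead. For the normal form with quadratic cost and arbitrary bounded integrable forcings, we compare with a clairvoyant controller that has to keep a safety margin $\delta$ in the bifurcation parameter. If $\delta T^2\geq\pi^2$, an explicit strategy never tips and never pays more than this controller. If $\delta T^2<\pi^2$, no strategy that avoids tipping stays within a constant factor of it. Without a margin, the smallest worst case excess cost for forcings of duration $S\gg T$ and unrestricted amplitude has the exact order $S/T^4$. Finally, we treat small forcings and controls near a nondegenerate saddle node with stable transversal directions, in any dimension. After a normalization of the parameter, the same threshold is sufficient up to a factor $1+\varepsilon$ and necessary in the limit $T\to\infty$.
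\end{abstract}

\section{Introduction}\label{sec:intro}

Many models in climate science, ecology and neuroscience can tip: a moderate change of an input sends the state far away from its previous regime (\cite{Lenton,Ashwin}). The most common mechanism is a saddle node bifurcation. A forcing may cross the bifurcation value for a short time without causing tipping. For shallow overshoots, the tolerable amplitude is inversely proportional to the square of the duration (\cite{RKS}, see also \cite{Enache,Sinet}).

If an overshoot is not tolerable, one has to intervene, preferably at low cost. Optimization problems near critical transitions are studied for example in \cite{Zhang,Faure,Miller}. Our starting point is the work of Beekmann and Lux-Gottschalk \cite{BL}, who minimize $\int u^2$ among the controls that prevent tipping in
\[
\dot x=\lambda-\alpha(t)+u(t)-x^2 .
\]
They remove the constraint by means of a critical rate and derive an approximate control in closed form. As further goals they name model predictive control, the treatment of uncertainty, and multidimensional models.

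The first two goals face a basic obstacle. The optimal control is computed from the forcing $\alpha$ on all of $[0,\infty)$, and it places the system exactly on the boundary of tipping (\cite[Sec.~4]{BL}). In practice, forecasts have a finite horizon (cf.~\cite{DuPlessis}). A controller that acts early may pay for a danger that never comes, and one that waits may miss the only time at which intervention was cheap. How far ahead does one have to see?

Questions of this type are well studied for other systems. The loss of predictive control decays exponentially in the horizon for linear systems with strongly convex costs under controllability assumptions (\cite{Yu,Lin21}), and more generally when optimal solutions obey exponential perturbation bounds (\cite{Lin22}). For convex problems with switching costs, averaging several fixed horizon plans gives a relative loss of order $1/T$ (\cite{Lin12,Chen}). These results do not cover the present problem, in which the state carries no cost and the constraint is the absence of blow up. In fact, their conclusions turn out to be false here.

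In this paper, we answer the question for the normal form and for general systems near a saddle node. We compare a controller with foresight $T$ to a clairvoyant controller that must remain safe when $\lambda$ is lowered by a margin $\delta$. Comparisons of this kind are known as resource augmentation in the theory of online algorithms (\cite{KP}). There are three results.
\begin{itemize}
\item In the normal form, the best worst case ratio of the two costs over all bounded integrable forcings is $1$ if $\delta T^2\geq \pi^2$ and $\infty$ otherwise (Theorem \ref{thm:main}).
\item Without a margin, the best worst case difference of the two costs has order $S/T^4$ for forcings of duration $S\gg T$ (Theorem \ref{thm:regret}). No bound on the amplitude is needed.
\item For small forcings and controls near a nondegenerate, transversally stable saddle node in $\R^n$, the normalized threshold is again $\pi^2$. It is sufficient up to a factor $1+\varepsilon$, and necessary as $T\to\infty$ (Theorem \ref{thm:ndim}). The forcing need not be slow or smooth.
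\end{itemize}
At distance $\delta$ from the bifurcation, the stable equilibrium of the normal form has recovery rate $2\sqrt\delta$. The threshold therefore says that \emph{the foresight must be at least $2\pi$ recovery times, measured at the safety margin}. The number $\pi^2$ also occurs for shallow rectangular overshoots of the uncontrolled system (\cite{Enache}). To the best of our knowledge, no performance guarantee or lower bound under finite foresight was known for the problem of \cite{BL}.

Several of our tools are classical. The link between Riccati equations and quadratic forms is Jacobi's criterion (\cite[Ch.~XI]{Hartman}). Our strategy combines the idea of averaging plans from \cite{Lin12} with the IMS localization formula for Schr\"odinger operators (\cite[Ch.~3]{CFKS}). Each plan solves a nearest potential problem of the kind considered in \cite{IV}.

In Section \ref{sec:setup}, we formulate the problem and state the results for the normal form. Section \ref{sec:strategy} constructs the strategy. Section \ref{sec:lower} constructs forcings that defeat every strategy below the threshold. Section \ref{sec:regret} deals with the problem without a margin, and Section \ref{sec:ndim} with systems of arbitrary dimension.

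\subsection*{Notation}
\begin{itemize}
\item $\R^+=[0,\infty)$ and $\SET=L^1(\R^+)\cap L^\infty(\R^+)$. The norm of $L^2(\R^+)$ is $\|\cdot\|$, and $\ind_I$ is the indicator function of $I$.
\item Solutions are locally absolutely continuous. Differential equations and inequalities hold almost everywhere.
\item A \emph{test function} is a Lipschitz function $\phi:\R^+\to\R$ with compact support. It need not vanish at $0$.
\end{itemize}

\section{Problem setup}\label{sec:setup}

Fix $\lambda>0$ and $\mu\geq0$. For a forcing $\alpha\in\SET$ and a control $u\in L^2(\R^+)$, consider
\begin{equation}\label{eq:x}
\dot x(t)=\lambda-\alpha(t)+u(t)-x^2(t),\qquad x(0)=\mu .
\end{equation}
We call $u$ \emph{safe for $(\lambda,\alpha)$} if the solution exists on $\R^+$. It is then bounded, by Lemma \ref{lem:apriori} below. Otherwise it diverges to $-\infty$ in finite time, i.e.~the system tips.

\begin{problem}[Clairvoyant problem]
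Given $\alpha\in\SET$, find
\begin{equation}\tag{\textbf{OCP}}
J(\lambda,\alpha)=\inf\big\{\|u\|^2:\ u\text{ is safe for }(\lambda,\alpha)\big\}.
\end{equation}
\end{problem}

This is the problem of \cite{BL}, except that we admit all square integrable controls and do not assume that the uncontrolled system tips. Since $u=\alpha$ is safe, $J(\lambda,\alpha)\leq\|\alpha\|^2$. For $0\leq\delta<\lambda$, the number $J(\lambda-\delta,\alpha)$ is the clairvoyant cost with \emph{safety margin} $\delta$. By comparison, it is nondecreasing in $\delta$.

\begin{definition}\label{def:strategy}
A \emph{strategy with foresight} $T>0$ is a map $\alpha\mapsto u[\alpha]\in L^2(\R^+)$ such that, for all $t\geq0$,
\[
\alpha=\tilde\alpha\ \text{ on }[0,t+T]\qquad\Longrightarrow\qquad u[\alpha]=u[\tilde\alpha]\ \text{ on }[0,t].
\]
It is \emph{safe} if $u[\alpha]$ is safe for $(\lambda,\alpha)$ for every $\alpha$ in its domain.
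\end{definition}

The state is determined by the past forcing and control. Hence this definition includes deterministic state feedback and model predictive control with horizon $T$.

\begin{problem}[Finite foresight problem]
Find the \emph{competitive ratio} $\Rat(T,\delta)$. This is the infimum of all $C\geq0$ for which there are a safe strategy with foresight $T$ and a constant $D$ with
\begin{equation}\tag{\textbf{FCP}}\label{eq:FCP}
\|u[\alpha]\|^2\leq C\,J(\lambda-\delta,\alpha)+D\qquad\text{for all }\alpha\in\SET .
\end{equation}
\end{problem}

\begin{theorem}[Inverse square law]\label{thm:main}
Let $0\leq\delta<\lambda$, $\mu\geq 0$ and $T>0$. Then
\[
\Rat(T,\delta)=\begin{cases}1&\text{if }\delta T^2\geq\pi^2,\\ \infty&\text{if }\delta T^2<\pi^2.\end{cases}
\]
In the first case, \eqref{eq:FCP} is attained with $C=1$ and $D=0$.
\end{theorem}

In particular, the ratio is infinite for $\delta=0$, and one should then look at the difference of the costs. Let $\SET_S$ consist of the forcings in $\SET$ that vanish outside $[0,S]$. The \emph{minimax regret} is
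\[
\Reg(T,S)=\inf\ \sup_{\alpha\in\SET_S}\big(\|u[\alpha]\|^2-J(\lambda,\alpha)\big),
\]
where the infimum runs over the safe strategies on $\SET_S$ with foresight $T$.

\begin{theorem}[Regret]\label{thm:regret}
There are absolute constants $c_1,c_2,L>0$ such that, for all $\lambda>0$, $\mu\geq0$, $T>0$ and $S\geq LT$,
\[
c_1\frac{S}{T^4}\leq\Reg(T,S)\leq c_2\frac{S}{T^4}.
\]
\end{theorem}

\section{A strategy with finite foresight}\label{sec:strategy}

\subsection{Basic properties of the normal form}

For $V\in L^1_{\rm loc}(\R^+)$, consider
\begin{equation}\label{eq:riccati}
\dot x=V-x^2,\qquad x(0)=\mu,
\end{equation}
and the quadratic form
\[
Q_V(\phi)=\mu\,\phi(0)^2+\int_0^\infty\big(\dot\phi^2+V\phi^2\big)\dd t .
\]
The next two lemmas are standard. Their proofs are given in the Appendix.

\begin{lemma}\label{lem:form}
Let $b\in(0,\infty]$ and let $x$ be the maximal solution of \eqref{eq:riccati}.
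\begin{enumerate}[label=(\roman*)]
\item If $y$ is a subsolution on $[0,b)$, i.e.~$\dot y\leq V-y^2$ and $y(0)\leq\mu$, then $x$ exists on $[0,b)$ and $x\geq y$.
\item The solution $x$ exists on $[0,b)$ if and only if $Q_V(\phi)\geq0$ for all test functions with support in $[0,b)$. In this case $Q_V(\phi)=\int(\dot\phi-x\phi)^2\dd t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:apriori}
Let $\dot Y\leq q-\beta Y^2$ on $[t_0,t_1]$ with $\beta>0$ and $q\in L^1$. Then
\[
-\int_{t_0}^{t_1}|q|-\frac{1}{\beta(t_1-t)}\leq Y(t)\leq\int_{t_0}^{t_1}|q|+\frac{1}{\beta(t-t_0)}\qquad\text{for }t\in[t_0,t_1],
\]
where $1/0=\infty$.
\end{lemma}

\subsection{Construction of the strategy}\label{sec:windows}

Put $k=\pi/T$. For integers $j\geq-1$, define windows and weights by
\[
s_j=\frac{jT}{2},\qquad I_j=[s_j,s_j+T]\cap\R^+,\qquad \chi_j(t)=\sin\big(k(t-s_j)\big)\ind_{I_j}(t).
\]
On $[s_j,s_{j+1}]$, $j\geq 0$, only $\chi_j$ and $\chi_{j-1}=\cos(k(t-s_j))$ are nonzero. Therefore
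\begin{equation}\label{eq:partition}
\sum_j\chi_j^2=1,\qquad\sum_j\chi_j\dot\chi_j=0,\qquad\sum_j\dot\chi_j^2=k^2\qquad\text{on }\R^+ .
\end{equation}
Assume $\lambda>k^2$. Let $\mathcal H_j=L^2(I_j,\chi_j^2\dd t)$ with norm $\|\cdot\|_j$, and let
\[
K_j=\Big\{g\in\mathcal H_j:\ \int g\,\chi_j^2\phi^2\dd t\leq Q_{\lambda-k^2}(\chi_j\phi)\ \text{ for all test functions }\phi\Big\}.
\]
One can think of $K_j$ as the effective forcings $g=\alpha-u$ that can be survived during $I_j$ with margin $k^2$. It is an intersection of closed half spaces and contains $0$. Let $P_j:\mathcal H_j\to K_j$ be the nearest point projection.

At the start of each window, the controller projects its forecast onto $K_j$. It then averages the two current plans with the weights $\chi_j^2$. The following result also allows for wrong forecasts, as long as the present value $\alpha(t)$ is observed.

\begin{theorem}\label{thm:strategy}
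Let $\lambda>\pi^2/T^2$ and $\alpha\in\SET$, and let $\hat\alpha_j\in\mathcal H_j$ be arbitrary forecasts. Under the control
\begin{equation}\label{eq:control}
u=\alpha-\sum_j\chi_j^2\,P_j\hat\alpha_j ,
\end{equation}
the solution of \eqref{eq:x} exists on $\R^+$, and
\[
\|u\|\leq J\Big(\lambda-\frac{\pi^2}{T^2},\alpha\Big)^{1/2}+\Big(\sum_j\|\alpha-\hat\alpha_j\|_j^2\Big)^{1/2}.
\]
For $\hat\alpha_j=\alpha|_{I_j}$, formula \eqref{eq:control} defines a safe strategy with foresight $T$.
\end{theorem}

\begin{proof}
Let $g_j=P_j\hat\alpha_j$ and let $\phi$ be a test function. By \eqref{eq:partition}, $\sum_j(\frac{\mathrm d}{\mathrm dt}(\chi_j\phi))^2=\dot\phi^2+k^2\phi^2$. Hence
\[
Q_{\lambda-\alpha+u}(\phi)=\sum_j\Big(Q_{\lambda-k^2}(\chi_j\phi)-\int g_j\chi_j^2\phi^2\dd t\Big)\geq0 ,
\]
and the solution is global by Lemma \ref{lem:form} (ii).

Let $v$ be safe for $(\lambda-k^2,\alpha)$. By Lemma \ref{lem:form} (ii), applied to $\chi_j\phi$, the restriction of $\alpha-v$ to $I_j$ lies in $K_j$. Since $P_j$ is $1$-Lipschitz,
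\[
\|\alpha-g_j\|_j\leq\|\alpha-P_j\alpha\|_j+\|P_j\alpha-P_j\hat\alpha_j\|_j\leq\|v\|_j+\|\alpha-\hat\alpha_j\|_j .
\]
We have $u=\sum_j\chi_j^2(\alpha-g_j)$, so convexity gives $\|u\|^2\leq\sum_j\|\alpha-g_j\|_j^2$. The bound follows from Minkowski's inequality and $\sum_j\|v\|_j^2=\|v\|^2$.

Finally, only windows with $s_j\leq t$ contribute to $u$ on $[0,t]$. These are contained in $[0,t+T]$.
\end{proof}

\section{Sharpness of the threshold}\label{sec:lower}

The idea of the lower bound is as follows. We hold the parameter slightly beyond the bifurcation, so that some intervention is unavoidable. We add short pulses, which hardly affect the uncontrolled system but amplify any control applied during them. Each pulse is much weaker than the previous one. If $\delta T^2<\pi^2$, one push at a pulse protects the clairvoyant controller for longer than $T$. A controller with foresight $T$ can therefore never rule out that the forcing will end while the previous, much cheaper pulse was still sufficient. If it is competitive, it must let the pulses pass, and then the system tips.

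We first construct one such episode in the rescaled time $\tau=t/T$, writing $'$ for $\mathrm d/\mathrm d\tau$.

\begin{proposition}\label{pro:episode}
Let $0\leq c<\pi^2$ and $C\geq1$. There are times $0<\tau_1<\dots<\tau_N=L-2$, bounded measurable functions $V_i,v_i$ on $[0,L]$ with $E_i:=\int_0^Lv_i^2>0$ for $i=1,\dots,N$, and a Lipschitz function $\phi$ with support in $(0,\tau_N)$, such that:
\begin{enumerate}[label=(\alph*)]
\item $V_i=V_N$ on $[0,\tau_i+1]$.
\item Every solution of $y'=V_i-c+v_i-y^2$ with $y(0)\geq0$ exists on $[0,L]$, and $y(L)\geq1$.
\item If $\int_0^{\tau_i}\tilde u^2\leq CE_i$ for all $i=1,\dots,N$, then $\int\big(\phi'^2+(V_N+\tilde u)\phi^2\big)\dd\tau\leq-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose, in this order, $m\in(\sqrt c,\pi)$, a step $h$ with $1/h\in\N$ and $m(1+2h)<\pi$, and numbers
\[
R>\max\Big\{1,\ m\tan\frac{m(1+2h)}2\Big\},\qquad N\in\N\ \text{ with }\ Nh>\frac{\pi}{\omega},\quad\text{where }\omega=\sqrt{m^2-c}.
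\]
Put $\tau_i=(i+2)h$ and $L=\tau_N+2$. The interval $(2h,\tau_N)$ is longer than $\pi/\omega$. It therefore contains the support of a multiple $\zeta$ of a sine arch with
\begin{equation}\label{eq:zeta}
\int(\zeta'^2-\omega^2\zeta^2)\dd\tau=-2 .
\end{equation}

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\psi\geq0$. Let $H$ be a large parameter; all asymptotic statements in this proof refer to $H\to\infty$. Set $H_j=H^{N+1-j}$ for $0\leq j\leq N+1$, and
\[
a(\tau)=1+\sum_{j=0}^NH_j\,\psi\big(H_j^3(\tau-jh)\big),\qquad G_j=[jh,\,jh+H_j^{-3}].
\]
For large $H$ the intervals $G_0,\dots,G_N$ are disjoint, and $a=1$, $a'=0$ on $h\mathbb Z$. Moreover,
\begin{equation}\label{eq:a}
a\geq1,\qquad\int(a^2-1)\dd\tau=O(H^{-1}),\qquad \frac1{H_j}\int_{G_j}a^4\dd\tau\longrightarrow\int\psi^4\quad(0\leq j\leq N).
\end{equation}
Define
\[
V_i=\begin{cases}a''/a-\omega^2&\text{on }[0,\tau_i+1],\\ c+(R+1)^2&\text{on }(\tau_i+1,L],\end{cases}
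\qquad\qquad
v_i=(2R+1)\sum_{j=0}^i\frac{a^2\,\ind_{G_j}}{\int_{G_j}a^4}.
\]
Then (a) holds, and $E_i=(2R+1)^2\sum_{j\leq i}(\int_{G_j}a^4)^{-1}=O(1/H_i)$.

\smallskip
(b) Let $Y$ solve $Y'=a^2(v_i-m^2)-Y^2$ with $Y(0)=0$. For large $H$ it has two properties.

First, if $j\leq i$ and $Y(jh)\geq-R$, then $Y$ exists on $G_j$ and $Y\geq R$ at the right end of $G_j$. Indeed, $\int_{G_j}a^2v_i=2R+1$, while $\int_{G_j}(m^2a^2+(R+1)^2)\leq1$ by \eqref{eq:a}. Hence
\[
Z(\tau)=-R+\int_{jh}^\tau\big(a^2v_i-m^2a^2-(R+1)^2\big)
\]
satisfies $|Z|\leq R+1$ on $G_j$. It is thus a subsolution there, and it ends at a value $\geq R$.

Second, if $Y(s)\geq R$, then $Y$ exists and $Y\geq-R$ on $[s,s+1+2h]$. Indeed, a solution of $Z'=-m^2-Z^2$ needs the time $\frac2m\arctan\frac Rm>1+2h$ to pass from $R$ to $-R$. By \eqref{eq:a} and Gronwall's inequality, the passage still takes longer than $1+2h$ if $m^2$ is replaced by $m^2a^2$, uniformly in the starting time. As $v_i\geq0$, the claim follows by comparison.

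We apply both properties alternately for $j=0,\dots,i$. Since $\tau_i+1=ih+1+2h$, we find that $Y$ exists on $[0,\tau_i+1]$ and $Y(\tau_i+1)\geq-R$. On this interval, $\underline y=a'/a+Y/a^2$ satisfies $\underline y(0)=0$ and
\[
\underline y'+\underline y^2=\frac{a''}a+\frac{Y'}{a^2}+\frac{Y^2}{a^4}=V_i-c+v_i-Y^2\Big(\frac1{a^2}-\frac1{a^4}\Big)\leq V_i-c+v_i .
\]
So $y\geq\underline y$, and $y(\tau_i+1)\geq-R$ because $\tau_i+1\in h\mathbb Z$. On the remaining interval, whose length is at least $1$, we have $y'=(R+1)^2-y^2\geq2R+1$ whenever $|y|\leq R$. Thus $y(L)\geq R\geq1$.

\smallskip
(c) Let $\phi=a\zeta$. From $\phi'^2+(a''/a)\phi^2=a^2\zeta'^2+(aa'\zeta^2)'$ we get
\begin{equation}\label{eq:gs}
\int\big(\phi'^2+(V_N+\tilde u)\phi^2\big)=\int a^2(\zeta'^2-\omega^2\zeta^2)+\int a^2\tilde u\,\zeta^2 .
\end{equation}
The first term on the right tends to $-2$ by \eqref{eq:zeta} and \eqref{eq:a}. The intervals $[(i+1)h,\tau_i]$, $i=1,\dots,N$, cover the support of $\zeta$. On the $i$-th of them $\int a^4=O(H_{i+1})$, so
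\[
\int_{(i+1)h}^{\tau_i}a^2|\tilde u|\leq O\big(H_{i+1}^{1/2}\big)\,(CE_i)^{1/2}=O(H^{-1/2}).
\]
Hence \eqref{eq:gs} is at most $-1$ for large $H$, uniformly in $\tilde u$.
\end{proof}

To overcome the additive constant in \eqref{eq:FCP}, we repeat the episode. Fix $T>0$, $n_*\in\N$, a time $t_*\geq0$ and a bounded forcing on $[0,t_*)$. Let $t_l=t_*+(l-1)LT$. To a \emph{word} $(i_1,\dots,i_{n_*})\in\{1,\dots,N\}^{n_*}$ we associate a forcing $\alpha$ and a reference control $v$ by
\begin{equation}\label{eq:word}
\lambda-\alpha(t_l+T\tau)=T^{-2}V_{i_l}(\tau),\qquad v(t_l+T\tau)=T^{-2}v_{i_l}(\tau)\qquad(0\leq\tau<L,\ 1\leq l\leq n_*).
\end{equation}
We put $v=0$ before the first episode and $\alpha=v=0$ after the last one. Note that
\begin{equation}\label{eq:vlarge}
\|v\|^2=T^{-3}\sum_lE_{i_l}\geq n_*T^{-3}\min_iE_i .
\end{equation}

\begin{lemma}\label{lem:words}
For every strategy with foresight $T$ that is defined on these forcings, there is a word for which one of the following holds.
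\begin{enumerate}[label=(\Alph*)]
\item $\|u[\alpha]\|^2\geq C\|v\|^2$.
\item For some $l$ we have $i_l=N$, and $\tilde u(\tau)=T^2u[\alpha](t_l+T\tau)$ satisfies the hypothesis of Proposition \ref{pro:episode} (c).
\end{enumerate}
\end{lemma}

\begin{proof}
We choose the letters one at a time. Given $i_1,\dots,i_{l-1}$, complete the word with letters $N$ and form $\tilde u$ on the $l$-th episode. If the hypothesis of (c) holds, we are in case (B). Otherwise choose $i_l$ with $\int_0^{\tau_{i_l}}\tilde u^2>CE_{i_l}$. By (a) and Definition \ref{def:strategy}, this inequality holds for every word that begins with $i_1,\dots,i_l$. If case (B) never occurs, summing over $l$ gives (A).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta T^2\geq\pi^2$. Theorem \ref{thm:strategy} and the monotonicity of $J$ give \eqref{eq:FCP} with $C=1$ and $D=0$. To see that $\Rat\geq1$, take $\alpha=A\ind_{[0,1]}$, so that $J(\lambda-\delta,\alpha)\leq A^2$. For a test function $\phi$ supported in $(0,1)$, every safe control satisfies $\int u\phi^2\geq A\int\phi^2-Q_\lambda(\phi)$. Hence
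\[
\liminf_{A\to\infty}A^{-2}J(\lambda,\alpha)\geq\Big(\int\phi^2\Big)^2\Big/\int\phi^4,
\]
and the right hand side can be made arbitrarily close to $1$.

Now let $c=\delta T^2<\pi^2$, and suppose that a safe strategy satisfies \eqref{eq:FCP} with constants $C_0$ and $D$. Apply Lemma \ref{lem:words} with $C=C_0+1$ and $t_*=0$. Case (B) contradicts Lemma \ref{lem:form} (ii), as one sees from (c) with the test function $\phi((t-t_l)/T)$. So (A) holds. By (b) and the scaling $y(\tau)=Tx(t_l+T\tau)$, the trajectory with parameter $\lambda-\delta$ and control $v$ is positive at the end of every episode. It stays positive after the last one. Thus $v$ is safe for $(\lambda-\delta,\alpha)$, and
\[
(C_0+1)\|v\|^2\leq\|u[\alpha]\|^2\leq C_0\|v\|^2+D .
\]
This contradicts \eqref{eq:vlarge} for large $n_*$.
\end{proof}

\begin{remark}
The forcings \eqref{eq:word} may change sign. However, for fixed $\lambda$, $c$ and $C$ they are nonnegative once $T$ is large, and during the episodes they keep the parameter within $O(T^{-2})$ of the bifurcation value. This will allow us to transfer the argument to general systems.
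\end{remark}

\section{The problem without a margin}\label{sec:regret}

For $b\in(0,\infty]$, consider the controls in $L^2(0,b)$ for which the solution of \eqref{eq:x} exists on $[0,b)$. By Lemma \ref{lem:form} (ii), they form a closed convex set, and this set contains $\alpha$. Let $v^b$ be its element of smallest norm and $y^b$ the corresponding trajectory. Both depend only on $\alpha|_{[0,b]}$. We write $(y,v)=(y^\infty,v^\infty)$, so that $J(\lambda,\alpha)=\|v\|^2$.

The key to the upper bound is that the distant future has a limited influence on the optimal control, however large the forcing is. This is an estimate of Keller--Osserman type (\cite{Keller,Osserman}).

\begin{proposition}\label{pro:horizon}
We have $v^b\geq0$ and $\dot v^b=2y^bv^b$. Moreover, for $0\leq t<b<\infty$,
\[
\int_0^t\Big((v^b-v)^2+v\,(y^b-y)^2\Big)\dd s\leq\frac{4}{(b-t)^3}.
\]
\end{proposition}

\begin{proof}
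The positive part of $v^b$ is feasible by comparison, so $v^b\geq0$. For $\eta\in C_c^\infty(0,b)$, the function $y^b+\epsilon\eta$ is the trajectory of the control $v^b+\epsilon(\dot\eta+2y^b\eta)+\epsilon^2\eta^2$. Minimality gives $\int v^b(\dot\eta+2y^b\eta)=0$, i.e.~$\dot v^b=2y^bv^b$. In particular, $v^b$ is $C^1$ on $[0,b)$.

Put $e=y^b-y$ and $\Delta=v^b-v$. Then
\[
\dot e=\Delta-(y^b+y)e,\qquad\dot\Delta=(y^b+y)\Delta+(v^b+v)e .
\]
The product $P=e\Delta$ therefore satisfies $P(0)=0$ and $\dot P=\Delta^2+(v^b+v)e^2$. So $P$ is nondecreasing, and $P(t)$ bounds the integral in the statement. Since $v^b+v\geq|\Delta|$, the inequality of arithmetic and geometric means gives
\[
\dot P\geq\Delta^2+\tfrac12|\Delta|e^2+\tfrac12|\Delta|e^2\geq3\cdot4^{-1/3}P^{4/3}.
\]
If $P(t)>0$, then $P^{-1/3}$ is positive on $[t,b)$ and has derivative at most $-4^{-1/3}$. Hence $P(t)^{-1/3}\geq4^{-1/3}(b-t)$.
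\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
\emph{Lower bound.} Apply Proposition \ref{pro:episode} with $c=0$ and $C=2$. This fixes $L$ and the $E_i$ as absolute constants. Use Lemma \ref{lem:words} with $t_*=0$ and $n_*=\lfloor S/(LT)\rfloor\geq S/(2LT)$. All words give forcings in $\SET_S$. As in the proof of Theorem \ref{thm:main}, case (A) holds and the reference control is safe. By \eqref{eq:vlarge}, the regret is at least $(\min_iE_i/2L)\,S/T^4$.

\smallskip
\emph{Upper bound.} Put $\ell=T/3$ and $\kappa=\pi/(2\ell)$. For $j\geq-1$, let $b_j=(j+3)\ell$ if this number is less than $S$, and $b_j=\infty$ otherwise. Write $(y_j,v_j)=(y^{b_j},v^{b_j})$. For $\alpha\in\SET_S$, this pair is determined by $\alpha|_{[0,j\ell+T]}$. On the block $[j\ell,(j+1)\ell]$, $j\geq0$, define $\theta=\sin^2(\kappa(t-j\ell))$ and
\[
\bar y=(1-\theta)y_{j-1}+\theta y_j,\qquad\bar v=(1-\theta)v_{j-1}+\theta v_j,\qquad\sigma=\sqrt{\theta(1-\theta)}\,(y_j-y_{j-1}).
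\]
The function $\bar y$ is continuous on $\R^+$ and $\bar y(0)=\mu$. Since $\dot\theta=2\kappa\sqrt{\theta(1-\theta)}$,
\[
\dot{\bar y}=\lambda-\alpha+\bar v+d-\bar y^2,\qquad\text{where }d=2\kappa\sigma-\sigma^2 .
\]
We choose $u=\bar v+d_1$ with $d_1=\max\{d,-\kappa^2\}$. This strategy has foresight $T$, and it is safe because $\bar y$ is a subsolution. From $-\kappa^2-2\sigma^2\leq d\leq\kappa^2$ we get
\[
|d_1|\leq\kappa^2,\qquad0\leq d_1-d\leq2\sigma^2 .
\]

Let $\bar e=\bar y-y$. It vanishes at $t=0$ and for large $t$. By Proposition \ref{pro:horizon}, $\frac{\mathrm d}{\mathrm dt}(v\bar e)=v(\bar v+d-v-\bar e^2)$, so $\int v(\bar v+d-v)=\int v\bar e^2$. Therefore
\begin{align*}
\|u\|^2-\|v\|^2&=\int_0^\infty\Big((u-v)^2+2v\bar e^2+2v(d_1-d)\Big)\dd t\\
&\leq\int_0^\infty\Big(2d_1^2+2(\bar v-v)^2+4v(\bar e^2+\sigma^2)\Big)\dd t .
\end{align*}
The last integrand vanishes on the blocks with $b_{j-1}=\infty$. There are at most $S/\ell$ other blocks. On these we use $\bar e^2+\sigma^2=(1-\theta)(y_{j-1}-y)^2+\theta(y_j-y)^2$ and bound the integrand by
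\[
2\kappa^4+4\sum_{i\in\{j-1,j\}}\Big((v_i-v)^2+v\,(y_i-y)^2\Big).
\]
The block ends at least $\ell$ before $b_{j-1}$ and at least $2\ell$ before $b_j$. By Proposition \ref{pro:horizon}, it contributes at most $(\pi^4/8+16+2)\ell^{-3}\leq31\ell^{-3}$. The regret is thus at most $31\cdot3^4\,S/T^4$.
\end{proof}

\section{Saddle node bifurcations in arbitrary dimension}\label{sec:ndim}

We now consider
\begin{equation}\label{eq:z}
\dot z=F(z,p(t)),\qquad z\in\R^n,\qquad p(t)=\lambda-\alpha(t)+u(t)\in\R .
\end{equation}

\begin{conditions}\label{cond}
The map $F$ is $C^3$ near $(0,0)$, $F(0,0)=0$, and:
\begin{enumerate}[label=(\roman*)]
\item $F_z(0,0)$ has an algebraically simple eigenvalue $0$, with right and left eigenvectors $w$ and $w^*$, $w^*w=1$. All other eigenvalues have negative real part.
\item The numbers $a_1=w^*F_p(0,0)$ and $a_2=-\frac12w^*F_{zz}(0,0)[w,w]$ satisfy $\Gamma:=a_1a_2>0$.
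\end{enumerate}
\end{conditions}

The sign of $\Gamma$ only expresses that the equilibria exist for $p>0$. We use linear coordinates $z=(x,\xi)$, where $x=a_2w^*z$ and $\xi$ is the component in $\ker w^*$ along $w$. Then
\begin{equation}\label{eq:expansion}
\begin{aligned}
\dot x&=F^c(z,p)=\Gamma p-x^2+O\big(|x|^3+|z||\xi|+|z||p|+p^2\big),\\
\dot\xi&=F^s(z,p)=A\xi+O\big(|p|+|z|^2\big).
\end{aligned}
\end{equation}
We choose the inner product so that $\langle A\xi,\xi\rangle\leq-2\gamma|\xi|^2$ for some $\gamma>0$. For small $r>0$, put
\[
U=\{|x|\leq r,\ |\xi|\leq r^{3/2}\},\qquad\rho=\frac{r^2}{10\Gamma}.
\]
In this section we take $0\leq\delta<\lambda\leq\rho$, and we admit only forcings $\alpha\in\SET$ and controls $u\in L^2$ with $|\alpha|,|u|\leq2\rho$. Then $\Gamma|p|\leq r^2/2$. By \eqref{eq:expansion}, for small $r$ we have $F^c<0$ on the faces $|x|=r$ of $U$, and $\langle F^s,\xi\rangle<0$ on the face $|\xi|=r^{3/2}$. So a trajectory can leave $U$ only through $x=-r$, and it does leave as soon as it touches this face, whatever the control. This exit is our notion of tipping.

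The initial state is the stable equilibrium $z_0=(\sqrt{\Gamma\lambda}+O(\lambda),O(\lambda))$ for $p=\lambda$. A control is safe if the trajectory from $z_0$ stays in $U$. With these conventions we define $J_F(\lambda-\delta,\alpha)$ and $\Rat_F(T,\delta)$ as in Section \ref{sec:setup}, always starting from $z_0$.

\begin{theorem}[Universality]\label{thm:ndim}
Assume Conditions \ref{cond} and let $\varepsilon>0$. There is $r_0>0$ such that the following holds for $0<r\leq r_0$ and $0<\lambda\leq\rho$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\delta<\lambda$ and $\Gamma\delta T^2\geq(1+\varepsilon)\pi^2$. For every $D>0$ there is a safe strategy with foresight $T$ such that
\[
\|u[\alpha]\|^2\leq J_F(\lambda-\delta,\alpha)+D
\]
for all admitted forcings. In particular, $\Rat_F(T,\delta)\leq1$.
\item Let $0\leq c<\pi^2$. Then $\Rat_F\big(T,c/(\Gamma T^2)\big)\to\infty$ as $T\to\infty$. This remains true if only forcings $\alpha\geq0$ are admitted.
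\end{enumerate}
\end{theorem}

Note that $r_0$ does not depend on $T$ or $\delta$. The remainder terms in \eqref{eq:expansion} can thus be far larger than the margin, and (i) does not follow by treating them as an additional forcing in the normal form.

Rescaling $p$ multiplies all costs by the same factor, so we assume $\Gamma=1$ from now on. We need the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:barrier}
There are $K,M_0>0$ such that, for small $r$, the functions $W_\pm=x\pm K|\xi|^2$ satisfy
\begin{gather}
\dot W_+\leq2|p|-\tfrac14W_+^2,\qquad\qquad\dot W_-\geq-3W_-^2\quad\text{if }p\geq0,\label{eq:W}\\
\tfrac{\mathrm d}{\mathrm dt}|\xi|\leq-\gamma|\xi|+M_0\big(|p|+\min\{x^2,W_+^2\}\big)\label{eq:xi}
\end{gather}
along trajectories in $U$ with $|p|\leq r^2/2$.
\end{lemma}

In particular, $U\cap\{W_-\geq0\}$ is forward invariant as long as $p\geq0$. It contains $z_0$ for small $r$. Hence the control $u=\alpha$ is safe for $(\lambda-\delta,\alpha)$.

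\subsection{A strategy for the full system}

We again combine two plans at a time, but we apply their root mean square instead of their mean. It exceeds the mean by just enough to pay for the lack of concavity of $F$, and the cost estimate is unaffected.

\begin{proof}[Proof of Theorem \ref{thm:ndim} (i)]
\emph{Step 1: The strategy and its cost.} Let $k$, $s_j$, $I_j$ and $\chi_j$ be as in Section \ref{sec:windows}. A \emph{plan} on $I_j$ is a pair $(z_j,v_j)$ with $z_j(t)\in U$, $|v_j|\leq2\rho$ and
\[
\dot z_j=F(z_j,p_j),\qquad p_j=\lambda-\delta-\alpha+v_j\qquad\text{on }I_j .
\]
For $j=-1$ we require $z_{-1}(0)=z_0$. For $j\geq0$ the initial state is free. Every control $v$ that is safe for $(\lambda-\delta,\alpha)$ restricts to a plan, so plans exist. Depending only on $\alpha|_{I_j}$, choose a plan for which $\int\chi_j^2v_j^2$ is within $2^{-j-2}D$ of its infimum. Define
\[
u=\Big(\sum_j\chi_j^2v_j^2\Big)^{1/2}.
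\]
This strategy has foresight $T$, and $0\leq u\leq2\rho$. For every $v$ as above,
\[
\|u\|^2=\sum_j\int\chi_j^2v_j^2\leq\sum_j\int\chi_j^2v^2+D=\|v\|^2+D .
\]
It remains to prove safety.

\smallskip
\emph{Step 2: Three differential inequalities.} On $[s_j,s_{j+1}]$, $j\geq0$, put $\theta=\chi_j^2$ and
\begin{align*}
(\bar x,\bar\xi,\bar v)&=(1-\theta)(x_{j-1},\xi_{j-1},v_{j-1})+\theta\,(x_j,\xi_j,v_j),\\
\sigma=(\sigma_x,\sigma_\xi,\sigma_v)&=\sqrt{\theta(1-\theta)}\,\big(x_j-x_{j-1},\ \xi_j-\xi_{j-1},\ v_j-v_{j-1}\big).
\end{align*}
Write $\bar z=(\bar x,\bar\xi)$ and $\bar p=\lambda-\delta-\alpha+\bar v$. The functions $\bar z$ and $\sigma_\xi$ are Lipschitz on $\R^+$. Let $z=(x,\xi)$ be the true trajectory, up to the first time at which $x=-r$, and define
\[
e=x-\bar x,\qquad\nu=|\xi-\bar\xi|,\qquad\Sigma=|\sigma_\xi|^2,\qquad q=p-\bar p=\delta+u-\bar v .
\]
The identity $u^2=\bar v^2+\sigma_v^2$ gives $u\geq\bar v$ and $\sigma_v^2\leq4\rho(u-\bar v)$. Hence
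\begin{equation}\label{eq:q}
q\geq\delta,\qquad\sigma_v^2\leq r^2q .
\end{equation}

On the convex set $U\times[-r^2/2,r^2/2]$, the quantities
\[
F^c_x,\quad F^c_\xi,\quad F^c_p-1,\quad F^c_{xx}+2,\quad F^s_x,\quad F^s_\xi-A
\]
are $O(r)$, and all derivatives of order at most two are $O(1)$. Since $\dot\theta=2k\sqrt{\theta(1-\theta)}$, the error formula for linear interpolation gives
\begin{equation}\label{eq:blend}
\dot{\bar z}=F(\bar z,\bar p)+2k(\sigma_x,\sigma_\xi)+\tfrac12\overline{D^2F}[\sigma,\sigma].
\end{equation}
Here and below, a bar over a derivative denotes a weighted average over the segment from $(z_{j-1},p_{j-1})$ to $(z_j,p_j)$.

Fix $\eta\in(0,\frac14)$ with $(1-\eta)(1+\varepsilon)\geq\eta+(1-2\eta)^{-1}$. There is $M=M(F,\eta)$ such that, for small $r$,
\begin{align}
\dot e&\geq(1-Mr)q-Mr(|e|+\nu)-2k\sigma_x+(1-\eta)\sigma_x^2-M(\Sigma+\sigma_v^2),\label{eq:i1}\\
\dot\nu&\leq-\gamma\nu+M\big(|e|+q+k^2+\sigma_x^2+\Sigma+\sigma_v^2\big),\label{eq:i2}\\
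\dot\Sigma&\leq-\gamma\Sigma+M\big(r^2\sigma_x^2+\sigma_v^2+r^2k^2\big).\label{eq:i3}
\end{align}
To obtain \eqref{eq:i1} and \eqref{eq:i2}, subtract \eqref{eq:blend} from $\dot z=F(z,p)$ and apply the mean value theorem to $F(z,p)-F(\bar z,\bar p)$. In the $x$-component, use that
\[
\tfrac12\overline{D^2F^c}[\sigma,\sigma]\leq-(1-\eta)\sigma_x^2+M(\Sigma+\sigma_v^2)
\]
by Young's inequality. In the $\xi$-component, use $2k|\sigma_\xi|\leq k^2+\Sigma$. For \eqref{eq:i3}, note that $\sqrt{\theta(1-\theta)}=\frac12\sin(2k(t-s_j))$ has derivative at most $k$ in modulus, and that $|\xi_j-\xi_{j-1}|\leq2r$. Thus $|\dot\sigma_\xi-\overline{DF^s}\sigma|\leq2kr$, and
\[
\dot\Sigma\leq-2\gamma\Sigma+O(1)\,|\sigma_\xi|\big(r|\sigma_x|+|\sigma_v|+kr\big).
\]
Young's inequality now yields \eqref{eq:i3}.

\smallskip
\emph{Step 3: A barrier.} Let
\[
B=e-\frac{2M}{\gamma}\,(r\nu+\Sigma).
\]
We combine \eqref{eq:i1}--\eqref{eq:i3} and use $\sigma_v^2\leq r^2q$. With constants that depend only on $F$ and $\eta$, we get
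\[
\dot B\geq\big(1-O(r)\big)q-O(r)|e|+\big(M-O(r)\big)(r\nu+\Sigma)-O(r)k^2-2k\sigma_x+\big(1-\eta-O(r)\big)\sigma_x^2 .
\]
Insert $|e|\leq|B|+\frac{2M}\gamma(r\nu+\Sigma)$ and $q\geq\delta\geq(1+\varepsilon)k^2$. For small $r$ this gives
\begin{align*}
\dot B&\geq-|B|+(1-\eta)\delta-\eta k^2-2k\sigma_x+(1-2\eta)\sigma_x^2\\
&\geq-|B|+\Big((1-\eta)(1+\varepsilon)-\eta-\frac1{1-2\eta}\Big)k^2\ \geq\ -|B| .
\end{align*}
Since $B(0)=0$, it follows that $B\geq0$ and hence $x\geq\bar x$. A plan cannot touch the face $x=-r$ before the end of its window, and at the end its weight is zero. So $\bar x>-r$ at all times, and the true trajectory never reaches $x=-r$.
\end{proof}

\subsection{Sharpness for the full system}

\begin{proof}[Proof of Theorem \ref{thm:ndim} (ii)]
Fix $C_0\geq0$ and apply Proposition \ref{pro:episode} with $c$ and $C=C_0+1$. Let $\delta=c/T^2$. We use the forcings and reference controls \eqref{eq:word}, with $\alpha=\lambda-\delta$ on $[0,t_*)$. For large $T$ they satisfy $0\leq\alpha\leq2\rho$ and $|v|\leq2\rho$. We prove two claims for all $T\geq T_0$, where $T_0$ and all implied constants are independent of the strategy, of $t_*$ and of the word.

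\smallskip
\emph{Claim 1: For a suitable $t_*$, the reference control is safe for $(\lambda-\delta,\alpha)$.}
By Lemma \ref{lem:apriori}, there is $B_0$ such that all solutions in Proposition \ref{pro:episode} (b) satisfy $1\leq y(L)\leq B_0-1$. By comparison, those with $y(0)\in[0,B_0]$ obey a common bound $|y|\leq B_1$ on $[0,L]$. Let
\[
\mathcal A=\big\{z\in U:\ W_-\geq0,\ x\leq B_0/T,\ |\xi|\leq T^{-3/2}\big\}.
\]
On $[0,t_*)$ the reference trajectory has $p=0$. By Lemma \ref{lem:barrier}, it keeps $W_-\geq0$, while $W_+$ and $\xi$ tend to $0$. So $z(t_*)\in\mathcal A$ for large $t_*$.

Suppose $z(t_l)\in\mathcal A$ and put $X(\tau)=Tx(t_l+T\tau)$. As long as $|X|\leq B_1+1$, we have $|p|+x^2=O(T^{-2})$. By \eqref{eq:xi}, the bound $|\xi|\leq T^{-3/2}$ then persists, and \eqref{eq:expansion} gives
\[
X'=V_{i_l}-c+v_{i_l}-X^2+O(T^{-1/2}).
\]
By Gronwall's inequality, $X=y+O(T^{-1/2})$ on all of $[0,L]$, where $y$ is the solution in (b) with $y(0)=X(0)$. Hence the trajectory stays in $U$, $X(L)\in[\frac12,B_0]$ and $z(t_{l+1})\in\mathcal A$. After the last episode we have $p=\lambda-\delta>0$, so $W_-\geq0$ persists. This proves the claim.

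\smallskip
\emph{Claim 2: Case (B) of Lemma \ref{lem:words} does not occur for a safe strategy.}
Suppose that it does. On the episode in question, the rescaled parameter $P=T^2p=V_N+\tilde u$ is $O(1)$ in $L^2(0,\tau_N)$. By \eqref{eq:W}, the function $Y=TW_+$ satisfies $Y'\leq2|P|-Y^2/4$ on $[0,\tau_N]$. Choose $\tau_0>0$ such that $I=[2\tau_0,\tau_N-\tau_0]$ contains the support of $\phi$. Lemma \ref{lem:apriori} shows that $W_+=O(T^{-1})$ for $\tau\in[\tau_0,\tau_N-\tau_0]$.

In the original time, the $L^2$ norm of $p$ on this interval is $O(T^{-3/2})$. We integrate \eqref{eq:xi} from $t_l+T\tau_0$ and use the Cauchy--Schwarz inequality. For $\tau\in I$ this gives
\[
|\xi|\leq e^{-\gamma\tau_0T}r^{3/2}+O(T^{-3/2})=O(T^{-3/2}),\qquad x=W_+-K|\xi|^2=O(T^{-1}).
\]
By \eqref{eq:expansion}, $X=Tx$ therefore solves $X'=P+\beta-X^2$ on $I$, with an error
\[
\beta=O\big(T^{-1/2}+T^{-1}|P|+T^{-2}P^2\big),\qquad\int_I|\beta|\dd\tau=O(T^{-1/2}).
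\]
Integration by parts and Proposition \ref{pro:episode} (c) yield
\[
0\leq\int_I(\phi'-X\phi)^2\dd\tau=\int_I\big(\phi'^2+(P+\beta)\phi^2\big)\dd\tau\leq-1+O(T^{-1/2}),
\]
which is false for large $T$.

\smallskip
Let $T\geq T_0$, and suppose that a safe strategy satisfies \eqref{eq:FCP} for \eqref{eq:z} with constants $C_0$ and $D$. By Lemma \ref{lem:words} and the two claims, for every $n_*$ there is a word with $(C_0+1)\|v\|^2\leq C_0\|v\|^2+D$. This contradicts \eqref{eq:vlarge}. Hence $\Rat_F(T,\delta)\geq C_0$ for $T\geq T_0$.
\end{proof}

\section{Conclusion and outlook}

For the saddle node normal form with quadratic cost, the exchange rate between foresight and safety margin is exactly $\delta=\pi^2/T^2$. With at least this margin, the clairvoyant cost is matched by solving one convex problem on a window of length $T$ every $T/2$ time units. Forecast errors can raise the cost of this strategy, but they cannot cause tipping as long as the present forcing is observed. With any smaller margin, every safe strategy can be made arbitrarily more expensive than the clairvoyant one. Near a saddle node of a multidimensional model, the threshold becomes $\Gamma\delta T^2=\pi^2$, in the asymptotic sense of Theorem \ref{thm:ndim}. The model enters this threshold only through $\Gamma$. Up to a factor $4$, this is the coefficient in the overshoot law of \cite{RKS}, where it is explained how to estimate it from recovery rates.

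Several questions remain open. Our lower bounds concern the worst case and use forcings with many time scales, so less foresight may suffice for random forcings or under a bound on $\dot\alpha$. We have not determined the best constants in Theorem \ref{thm:regret}. Finally, Theorem \ref{thm:ndim} is local, and it assumes that forcing and control act through the same parameter. For large forcings, or for controls that act in other directions, further properties of the model may matter.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:form}]
(i) We have $\frac{\mathrm d}{\mathrm dt}(x-y)\geq-(x+y)(x-y)$, so $x\geq y$ as long as both exist. Since also $\dot x\leq V$, the solution $x$ cannot blow up before $b$.

(ii) If $x$ exists on $[0,b)$, then $(\dot\phi-x\phi)^2=\dot\phi^2+V\phi^2-\frac{\mathrm d}{\mathrm dt}(x\phi^2)$, and integration gives the identity. For the converse, let $\psi$ solve $\ddot\psi=V\psi$ with $\psi(0)=1$ and $\dot\psi(0)=\mu$. Then $x=\dot\psi/\psi$ up to the first zero $t_0$ of $\psi$. Suppose $t_0<b$, so that $\dot\psi(t_0)<0$. Let $\eta$ be a test function with support in $[0,b)$ and $\eta(t_0)=1$. Integration by parts gives
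\[
Q_V\big(\psi\ind_{[0,t_0]}+\epsilon\eta\big)=2\epsilon\dot\psi(t_0)+\epsilon^2Q_V(\eta),
\]
which is negative for small $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:apriori}]
For a Lipschitz function $\zeta$ with $0\leq\zeta\leq1$,
\[
\frac{\mathrm d}{\mathrm dt}(Y\zeta^2)\leq|q|-\beta Y^2\zeta^2+2Y\zeta\dot\zeta\leq|q|+\dot\zeta^2/\beta .
\]
For the upper bound, integrate over $[t_0,t]$ with $\zeta$ linear from $0$ to $1$. For the lower bound, integrate over $[t,t_1]$ with $\zeta$ linear from $1$ to $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
By \eqref{eq:expansion} and Young's inequality, there is $M_1$, independent of $r$, such that for small $r$
\[
|F^c-p+x^2|\leq\tfrac14|p|+\tfrac14x^2+M_1|\xi|^2,\qquad\tfrac{\mathrm d}{\mathrm dt}|\xi|\leq-2\gamma|\xi|+M_1\big(|p|+x^2+|\xi|^2\big).
\]
Put $K=(M_1+1)/(2\gamma)$ and $M_0=2M_1$. We have
\begin{equation}\label{eq:xW}
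x^2\leq2W_\pm^2+2K^2|\xi|^4,\qquad W_\pm^2\leq2x^2+2K^2|\xi|^4 .
\end{equation}
Since $|\xi|\leq r^{3/2}$, the higher powers of $|\xi|$ can be absorbed in $\gamma|\xi|$, and \eqref{eq:xi} follows for small $r$. Multiplying it by $2K|\xi|$ and decreasing $r$, we get
\[
K\tfrac{\mathrm d}{\mathrm dt}|\xi|^2\leq-(M_1+1)|\xi|^2+\tfrac14\big(|p|+x^2\big).
\]
Hence
\[
\dot W_+\leq p+\tfrac12|p|-\tfrac12x^2-|\xi|^2,\qquad\dot W_-\geq p-\tfrac12|p|-\tfrac32x^2+|\xi|^2 .
\]
Together with \eqref{eq:xW}, this gives \eqref{eq:W} once $3K^2r^3\leq1$.
\end{proof}

\end{document}
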